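# SHARP ADAPTIVE REGULARIZATION OF LINEAR ILL-POSED PROBLEMS FROM DISCRETE DATA WITH UNKNOWN NOISE COVARIANCE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider linear ill-posed problems in Hilbert spaces with sufficiently fine discrete data and Gaussian noise, whose covariance is only known to lie in a unitarily invariant ball. One estimator is analyzed for all general source conditions of mild regularity. Suppose that the singular numbers decay polynomially, and let $\tau(n)$ be the largest total noise variance permitted on $n$ orthonormal functionals. Then adaptation without loss of order is possible if and only if $\tau(n)$ grows at least like $\ln n$. If $\tau(n)/\ln n$ tends to infinity or to zero, we find the exact asymptotic error of the estimator, and no estimator with nearly parametric error at the zero solution does better. In the first case this error asymptotically exceeds the minimax error for known smoothness and known covariance by at most the factor $\sqrt2$, which cannot be lowered in general.

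## 1. INTRODUCTION

We wish to recover an element $x$ from observations

$$y_\delta=Ax+\delta\xi. \tag{1}$$

Here $A\colon X\to Y$ is a compact injective operator between infinite-dimensional real Hilbert spaces, and $\xi$ is centered weak Gaussian noise. Only finitely many functionals of $y_\delta$ are used. Neither the smoothness of $x$ nor the covariance $K$ of $\xi$ is known.

Mathé and Pereverzev [17] studied this problem for the classes $\mathcal K_p$ of covariances whose trace on every $n$-dimensional subspace is at most $n^{1/p}$. They assumed polynomially decaying singular numbers and a source condition with an operator monotone index function. Their main result [17, Thm. 5] states that discretized Tikhonov regularization, tuned by Lepskiĭ's principle, attains the minimax error up to a factor $C\sqrt{\ln(1/\delta)}$.

For white noise of known level the logarithm can be avoided. Li and Werner [16] proved this for a Lepskiĭ-type rule, and Jahn [13] obtained order optimality in probability with discretization along singular vectors. For mildly ill-posed sequence models with known variances even Pinsker's constant is attained adaptively [10, 11]. For severely ill-posed problems a logarithmic loss can be necessary [20], and sharp adaptive estimators are given in [9]. Unknown covariances are treated in [19], for independent heteroscedastic errors, and in [7], by model selection penalties for dependent errors. Juditsky and Nemirovski [14] allow convex sets of covariances and prove near optimality when the signal set is known. To our knowledge, the best adaptive error in the setting of [17] has not been determined.

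We determine it here, including the constant. The procedure differs from the one in [17], but it uses the same data and the same information on the noise. Under the assumptions of [17], and for a larger class of index functions, the outcome is as follows.

- For $1\le p<\infty$ the factor $C\sqrt{\ln(1/\delta)}$ is replaced by $\sqrt2+o(1)$, and $\sqrt2$ is the best constant that is valid in this generality.
- For $p=\infty$ and Hölder smoothness a logarithmic loss is necessary, although the problem is mildly ill-posed. Its exact power is smaller than $1/2$.
- For every $p$, and on all these source sets simultaneously, the procedure is asymptotically best among the estimators whose error at $x=0$ is at most $\delta^{1-o(1)}$.

These are special cases of Theorem 6, which covers all unitarily invariant balls of covariances and locates the threshold between free and costly adaptation. At the threshold itself, and for arbitrary compact operators, we prove optimality up to a factor $2$ among estimators with error $O(\delta)$ at zero.

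The covariance classes couple all frequencies, so we choose the shrinkage weights for all spectral blocks jointly, by one convex program. Its optimality conditions bound the error by a *modulus of continuity*, with leading constant one.

Section 2 contains the setup and Section 3 the procedure. In Section 4 we prove upper and lower bounds under general source conditions, and in Section 5 we combine them. The deterministic oracle principle is proved in the Appendix.

## 2. SETUP

We write $Ax=\sum_j\sqrt{s_j}\langle x,u_j\rangle v_j$ for the singular value decomposition and normalize $1=s_1\ge s_2\ge\dots>0$. Asymptotic relations refer to $\delta\to0$, and $\sim$ means that the ratio tends to one.

**2.1. Discrete data.** We observe $\langle y_\delta,\psi_i\rangle$, $i=1,\dots,n$, for an orthonormal system in $Y$ which may depend on $\delta$. Let $Q$ be the orthogonal projection onto its span, and let $B:=QA$.

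**Assumption 1.** *The design obeys $\eta:=\|(I-Q)A\|=O(\delta)$.*

In [17] one has $\eta\le Cn^{-r}$, so that $n\asymp\delta^{-1/r}$ suffices. This is the amount of data which the procedure in [17] uses at its finest level.

Let $\tilde s_1\ge\tilde s_2\ge\dots$ be the positive eigenvalues of $B^*B$, and let $\tilde u_j,\tilde v_j$ be the corresponding singular vectors of $B$. They are computed from the Gram matrix $(\langle A^*\psi_i,A^*\psi_k\rangle)_{i,k}$. From $0\le A^*A-B^*B\le\eta^2I$ we get

$$\tilde s_j\le s_j\le\tilde s_j+\eta^2. \tag{2}$$

**2.2. The noise.** Fix a norm on the finitely supported real sequences which is invariant under permutations and sign changes, and for which $(1,0,0,\dots)$ has norm one. Let $\mathcal D$ be the set of nonnegative sequences in its unit ball. We denote by $\mathcal K$ the class of covariance operators $K$ for which $(\langle Ke_j,e_j\rangle)_j\in\mathcal D$ for every finite orthonormal system $(e_j)$ in $Y$.

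**Assumption 2.** *The noise is centered Gaussian with covariance $K\in\mathcal K$. The class $\mathcal K$ and the level $\delta$ are known.*

We put

$$\tau(n):=\max\{\kappa_1+\dots+\kappa_n:\ \kappa\in\mathcal D\},\quad n\ge1,\qquad\tau(0):=1 .$$

*Remark 1.* For $1\le p\le\infty$ the norm $\max_S|S|^{-1/p}\sum_{j\in S}|\kappa_j|$ gives the class $\mathcal K_p$ of [17]. It is defined by $\operatorname{trace}PKP\le(\operatorname{rank}P)^{1/p}$ for all orthogonal projections $P\neq0$ of finite rank, and $\tau(n)=n^{1/p}$. The constant $C_p$ of [17] is absorbed in $\delta$. The $\ell_q$-norms give the Schatten balls.

The following elementary facts will be used throughout.

- The set $\mathcal D$ is convex, and it contains $\kappa'$ whenever $0\le\kappa'\le\kappa\in\mathcal D$. Moreover $\mathcal K_\infty\subset\mathcal K$, and $\|K\|\le1$ for $K\in\mathcal K$.
- Averaging over permutations shows that a sequence with $n$ entries equal to $\tau(n)/n$, and zeros elsewhere, is in $\mathcal D$. The function $\tau(n)$ is nondecreasing, and $\tau(n)/n$ is nonincreasing.
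- If $\kappa\in\mathcal D$, then $\sum_j\kappa_j\langle\cdot,v_j\rangle v_j\in\mathcal K$. Indeed, its diagonal in any orthonormal system is the image of $\kappa$ under a doubly substochastic matrix.

## 3. THE ADAPTIVE PROCEDURE

We minimize the worst case, over the noise class, of a slightly enlarged unbiased risk estimate. Unbiased risk estimation for inverse problems is analyzed in [10]. Weakly geometric blocks are used in [11], and enlarged penalties in [8, 11]. The use of first-order conditions to obtain a leading constant one is familiar from convex aggregation; see [2].

**3.1. A deterministic oracle principle.** Let $P_1,\dots,P_M$ be orthogonal projections in $X$ with mutually orthogonal ranges. Suppose we are given $z_i=P_ix+\zeta_i$, with $\zeta_i$ in the range of $P_i$. For a nonempty compact set $\mathcal C\subset[0,\infty)^M$ let $\Psi(\lambda):=\max_{w\in\mathcal C}\sum_i\lambda_iw_i$, and define

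$$\bar\lambda\in\operatorname*{arg\,min}_{\lambda\in[0,1]^M}\Big\{\sum_i(1-\lambda_i)^2\|z_i\|^2+2\Psi(\lambda)\Big\},\qquad\bar x:=\sum_i\bar\lambda_iz_i. \tag{3}$$

By strict convexity in those $\lambda_i$ for which $z_i\ne0$, the element $\bar x$ is unique. Hence it depends continuously on the data. Let

$$Z:=\max_{\lambda\in[0,1]^M}\Big\{\sum_i\lambda_i\|\zeta_i\|^2-\Psi(\lambda)\Big\}\ge0,\qquad\chi_i:=\frac{\langle\zeta_i,P_ix\rangle}{\|P_ix\|},$$

with $\chi_i:=0$ if $P_ix=0$. Finally, put $\Phi(h):=\|x\|^2-\sum_ih_i\|P_ix\|^2$.

**Theorem 1.** *For every $h\in[0,1]^M$ we have*

$$\|\bar x-x\|\le\big(\Phi(h)+\Psi(h)\big)^{1/2}+\Big(\sum_ih_i\chi_i^2\Big)^{1/2}+Z^{1/2}.$$

The proof is given in the Appendix.

**3.2. Description of the procedure.** Let

$$\alpha_i:=\exp(-i^{3/4}),\quad i\ge0,\qquad J_i:=\{j:\ \alpha_i<\tilde s_j\le\alpha_{i-1}\},\quad i\ge1,$$

and let $M$ be the index of the last nonempty block. We take $P_i$ as the projection onto the span of the $\tilde u_j$, $j\in J_i$, and

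$$z_i:=\sum_{j\in J_i}\tilde s_j^{-1/2}\langle y_\delta,\tilde v_j\rangle\tilde u_j=P_ix+\zeta_i .$$

To allow for fluctuations of the noise we introduce the nondecreasing sequences

$$L_m:=\ln\max_{1\le i\le m}\frac{\tau(|J_i|)}{\alpha_i}\ge m^{3/4},\qquad\ell_m:=\sqrt{2L_m}+3L_m^{1/3},$$

the windows $U_m:=\{i:\ m-\sqrt m<i\le m\}$, and the set

$$\mathcal R:=\Big\{\rho\in[0,\infty)^M:\ \sum_{i\in U_m}\rho_i^2\le\ell_m^2,\ m=1,\dots,M\Big\}.$$

With $\kappa(J):=\sum_{j\in J}\kappa_j$, the penalty is

$$\Psi(\lambda):=\delta^2\max_{\kappa\in\mathcal D,\ \rho\in\mathcal R}\ \sum_{i=1}^M\frac{\lambda_i}{\alpha_i}\Big(\sqrt{\kappa(J_i)}+\rho_i\Big)^2. \tag{4}$$

The *adaptive estimator* $\bar x_\delta$ is given by (3) and (4).

**Theorem 2.** *There is an absolute constant $C_0$ such that under Assumption 2, for all $x\in X$, $\delta>0$ and $h\in[0,1]^M$,*

$$\big(\mathbf E\|\bar x_\delta-x\|^2\big)^{1/2}\le\big(\Phi(h)+\Psi(h)\big)^{1/2}+\delta\Big(\sum_i\frac{h_i}{\alpha_i}\Big)^{1/2}+C_0\delta .$$

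*Proof.* Since $\|K\|\le1$, we have $\mathbf E\chi_i^2\le\delta^2/\alpha_i$. By Theorem 1 it remains to show that $\mathbf EZ\le C_0^2\delta^2$.

We use Gaussian concentration [4, Thm. 5.6]: a $1$-Lipschitz function of a Gaussian vector with covariance of norm at most one exceeds its mean by more than $a>0$ with probability at most $e^{-a^2/2}$.

Let $\kappa_j:=\langle K\tilde v_j,\tilde v_j\rangle$, so that $\kappa\in\mathcal D$, and put

$$\xi^{(i)}:=(\langle\xi,\tilde v_j\rangle)_{j\in J_i},\qquad\Delta_i:=\big(\|\xi^{(i)}\|-\sqrt{\kappa(J_i)}\big)_+,\qquad S_m:=\Big(\sum_{i\in U_m}\Delta_i^2\Big)^{1/2}.$$

Concentration gives $P(\Delta_i>a)\le e^{-a^2/2}$, hence $\mathbf E\Delta_i^2\le2$. As $|U_m|\le2\sqrt m$, we get $\mathbf ES_m\le2m^{1/4}\le2L_m^{1/3}$. The variable $S_m$ is again a $1$-Lipschitz function of $Q\xi$. Therefore

$$P(S_m>\ell_m)\le e^{-a_m^2/2},\qquad a_m:=\sqrt{2L_m}+L_m^{1/3}.$$

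The vector $\rho_i:=\Delta_i1_{\{S_i\le\ell_i\}}$ belongs to $\mathcal R$. Indeed, if $k$ is the last index in $U_m$ with $\rho_k>0$, then $U_m\cap[1,k]\subset U_k$, and so $\sum_{i\in U_m}\rho_i^2\le S_k^2\le\ell_k^2\le\ell_m^2$. We insert $(\kappa,\rho)$ in (4) and use $\|\zeta_i\|^2\le\delta^2\|\xi^{(i)}\|^2/\alpha_i$ to obtain

$$Z\le\delta^2\sum_i\alpha_i^{-1}\|\xi^{(i)}\|^21_{\{S_i>\ell_i\}}.$$

Here $\|\xi^{(i)}\|^2\le2\tau(|J_i|)+2\Delta_i^2$, and

$$\mathbf E\,\Delta_i^21_{\{S_i>\ell_i\}}\le\int_0^\infty\min\{e^{-a_i^2/2},e^{-y/2}\}\,dy=(a_i^2+2)e^{-a_i^2/2}.$$

Since $2L_i+2L_i^{5/6}\le a_i^2\le6L_i$, we arrive at

$$\mathbf EZ\le2\delta^2\sum_ie^{L_i}(3+a_i^2)e^{-a_i^2/2}\le18\,\delta^2\sum_iL_i\exp(-L_i^{5/6}).$$

The terms of the last sum are bounded by an absolute multiple of $L_i^{-2}\le i^{-3/2}$. □

## 4. GENERAL SOURCE CONDITIONS

**4.1. The error criterion.** For an estimator $\hat x$ let $e(x,K,\hat x,\delta):=(\mathbf E\|x-\hat x\|^2)^{1/2}$. For $F\subset X$ we consider

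$$\mathcal E(F,\hat x):=\sup_{K\in\mathcal K}\sup_{x\in F}e(x,K,\hat x,\delta),\qquad e(F,\mathcal K,\delta):=\sup_{K\in\mathcal K}\inf_{\hat x}\sup_{x\in F}e(x,K,\hat x,\delta).$$

The second quantity is the benchmark of [17]. In it the estimator may depend on both $F$ and $K$. Here and in all lower bounds, competing estimators may use the complete data $y_\delta$.

We write $\mathcal E(0,\hat x)$ if $F=\{0\}$. A family $\hat x_\delta$ is called *order optimal* on $F$ if $\mathcal E(F,\hat x_\delta)=O(e(F,\mathcal K,\delta))$.

**4.2. Smoothness and moduli of continuity.** An *index function* is a nondecreasing function $\varphi\colon(0,1]\to(0,\infty)$ with $\varphi(0+)=0$. The corresponding source sets are

$$A_\varphi(R):=\{\varphi(A^*A)v:\ \|v\|\le R\}.$$

We abbreviate $\varphi_j:=\varphi(s_j)$. In all asymptotic statements $A$, $\mathcal K$, $\varphi$ and $R>0$ are fixed.

**Assumption 3.** *The quantity $D(q):=\sup\{\varphi(t)/\varphi(s):\ s,t\in(0,1],\ t\le qs\}$ tends to $1$ as $q\downarrow1$.*

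This holds for all monomials and all concave index functions. Because $D$ is submultiplicative, the assumption implies that $D(q)<\infty$ for all $q\ge1$, and that $\varphi(t)\ge ct^k$ for some $c,k>0$.

*Remark 2.* The index functions of [17] are operator monotone on $(0,b)$ for some $b>1$, and they obey Assumption 3. By Löwner's theorem [3, Sect. V.4], we have $\varphi'(t)=c+\int(y-t)^{-2}\,d\pi(y)$ with $c\ge0$ and a positive measure $\pi$ on $\mathbb R\setminus(0,b)$. Hence $\varphi'(t)\le k\varphi'(s)$ for $0<s\le t\le1$, where $k:=b^2/(b-1)^2$. Integration over $s$ yields $t\varphi'(t)\le k\varphi(t)$, and thus $D(q)\le q^k$.

Consider the sets of finitely supported sequences

$$\mathcal T:=\Big\{t\ge0:\ \sum_jt_j/\varphi_j^2\le R^2\Big\},\qquad\mathcal W_\delta:=\{(\delta^2\kappa_j/s_j)_j:\ \kappa\in\mathcal D\}.$$

They describe the squared coefficients of the solution and the variances of the inverted noise. We define

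$$\omega^2(\delta):=\sup_{t\in\mathcal T\cap\mathcal W_\delta}\sum_jt_j,\qquad\nu^2(\delta):=\sup_{t\in\mathcal T,\ w\in\mathcal W_\delta}\sum_jH(t_j,w_j),$$

where $H(t,w):=tw/(t+w)$ and $H(0,0):=0$. Thus $\omega$ is the size of the largest solution which the noise can imitate. From $\frac12\min\{t,w\}\le H(t,w)\le\min\{t,w\}$ we see that

$$\nu\le\omega\le\sqrt2\,\nu. \tag{5}$$

For the class $\mathcal K_\infty$ the function $\omega$ is the classical modulus of continuity

$$\omega_\infty(\delta)=\sup\{\|x\|:\ x\in A_\varphi(R),\ \|Ax\|\le\delta\}.$$

It obeys $\omega_\infty(c\delta)\le c\,\omega_\infty(\delta)$ for $c\ge1$. For every $n$ we have

$$\min\{R^2\varphi_n^2,\ \delta^2/s_n\}\le\omega_\infty^2(\delta)\le\omega^2(\delta)\le R^2\varphi_n^2+\delta^2\tau(n)/s_n. \tag{6}$$

The lower bound uses one coordinate, and the upper bound follows by splitting the sum at $n$. In particular $\omega\to0$ and $\omega_\infty(\delta)/\delta\to\infty$. For small $\delta$ we may therefore put

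$$\bar\delta:=2\delta\sqrt{\ln(\omega(\delta)/\delta)},\qquad\bar\omega(\delta):=\omega_\infty(\bar\delta).$$

Then

$$\delta=o(\bar\delta),\qquad\bar\delta=o(\bar\omega),\qquad\bar\omega\to0,\qquad\bar\omega\le(\bar\delta/\delta)\,\omega. \tag{7}$$

We shall need the dual description of these moduli. For $\mu>0$ let $f_\mu(s):=(1-\mu/\varphi^2(s))_+$, and

$$V(\mu):=\sup_{w\in\mathcal W_\delta}\sum_jf_\mu(s_j)w_j,\qquad\bar V(\mu):=\bar\delta^2\max_j\frac{f_\mu(s_j)}{s_j},$$

$$\Omega^2(\delta):=\inf_{\mu>0}\Big\{\mu R^2+\Big(\sqrt{V(\mu)}+\sqrt{\bar V(\mu)}\Big)^2\Big\}. \tag{8}$$

**Lemma 1.** *For every index function,*

$$\omega^2=\min_{\mu>0}\{\mu R^2+V(\mu)\},\qquad\bar\omega^2=\min_{\mu>0}\{\mu R^2+\bar V(\mu)\},$$

*and $\max\{\omega,\bar\omega\}\le\Omega\le\omega+\bar\omega$.*

*Proof.* The bound $\omega^2\le\mu R^2+V(\mu)$ follows from $1\le\mu/\varphi_j^2+f_\mu(s_j)$. For the converse, regard $\omega^2$ as a function of $R^2$. It is finite, concave, nondecreasing and unbounded, so it has a supergradient $\mu>0$ at the given $R^2$. Hence every $t\in\mathcal W_\delta$ obeys

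$$\sum_jt_j\le\omega^2+\mu\Big(\sum_jt_j/\varphi_j^2-R^2\Big).$$

Applying this to the restriction of $w\in\mathcal W_\delta$ to $\{j:\varphi_j^2>\mu\}$ gives $\mu R^2+V(\mu)\le\omega^2$.

The second identity is the first one for $\mathcal K_\infty$ at level $\bar\delta$. The lower bound for $\Omega$ is now clear. For the upper bound, insert the larger of the two minimizers in (8), note that $V$ and $\bar V$ are nonincreasing, and use the triangle inequality in $\mathbb R^2$. □

**4.3. The error of the adaptive estimator.** No condition on the singular numbers is needed for the following bound.

**Theorem 3.** *Under Assumptions 1–3 we have $\mathcal E(A_\varphi(R),\bar x_\delta)\le(1+o(1))\,\Omega(\delta)$.*

*Proof.* Fix $\varepsilon\in(0,1)$ and let $q:=1+\varepsilon$. Implied constants may depend on $\varepsilon$, but not on $x\in A_\varphi(R)$ or on $K$. Choose $\mu=\mu(\delta)$ for which the expression in (8) is at most $q\Omega^2$. Then $\mu\to0$. Since $\delta^2f_\mu(s_j)/s_j\le V(\mu)$ and $\eta=O(\delta)$, we have uniformly in $j$

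$$\varphi_j^2>q\mu\quad\Longrightarrow\quad f_\mu(s_j)\ge\varepsilon/q\ \text{ and }\ \eta^2/s_j=O(\Omega^2). \tag{9}$$

Fix $i_0\ge1$ with $\alpha_{i-1}\le q\alpha_i$ for $i>i_0$. Let $b_i:=1$ for $i\le i_0$ and $b_i:=f_{q\mu}(\alpha_i)$ for $i>i_0$. This sequence is nonincreasing and eventually zero. We apply Theorem 2 with $h_i:=b_i$ on nonempty blocks and $h_i:=0$ on empty ones.

Let $m$ be the last index with $h_m>0$. Then $m\to\infty$, because $\mu\to0$ and $\tilde s_j\to s_j$ for each $j$.

*The noise terms.* Let $j\in J_i$ with $i_0<i\le m$. By (2) we have $\alpha_i<s_j\le q\alpha_i+\eta^2$. As $b_i>0$, the implication (9) applies, and it gives $s_j\le q^2\alpha_i$ for small $\delta$. Thus

$$\frac{h_i}{\alpha_i}\le q^2\frac{f_\mu(s_j)}{s_j},\qquad\frac1{\alpha_i}\le\frac{q^3}{\varepsilon}\,\frac{f_\mu(s_j)}{s_j}. \tag{10}$$

The second inequality shows that $\delta^2\tau(|J_i|)/\alpha_i\le q^3\varepsilon^{-1}V(\mu)$ for these blocks, and that $\bar\delta^2/\alpha_m\le q^3\varepsilon^{-1}\bar V(\mu)$. In the definition of $L_m$, empty blocks contribute no more than $J_m$, and the blocks $i\le i_0$ have bounded size by (2). Consequently

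$$e^{L_m}=O(\Omega^2/\delta^2),\qquad\bar\delta^2/\alpha_m=O(\Omega^2). \tag{11}$$

By Lemma 1 and (7), $\Omega\le(1+\bar\delta/\delta)\omega$, so $\ln(\Omega/\delta)\le(1+o(1))\ln(\omega/\delta)$. Together with (11) this yields

$$\delta\ell_m\le(1+o(1))\,\bar\delta. \tag{12}$$

Concavity of $i^{3/4}$ gives $\alpha_m/\alpha_i\le\exp(-\frac34m^{-1/4}(m-i))$ for $i\le m$. For $\rho\in\mathcal R$ we treat the window $U_m$ and the earlier indices separately, and find

$$\delta^2\sum_i\frac{h_i\rho_i^2}{\alpha_i}\le\delta^2\ell_m^2\Big(\max_i\frac{h_i}{\alpha_i}+\frac{m\exp(-\frac34m^{1/4})}{\alpha_m}\Big)\le q^2\bar V(\mu)+o(\Omega^2).$$

Here we used (10)–(12), and the fact that the blocks $i\le i_0$ contribute $O(\bar\delta^2)=o(\Omega^2)$. For $\kappa\in\mathcal D$, (10) also gives $\delta^2\sum_ih_i\kappa(J_i)/\alpha_i\le q^2V(\mu)+O(\delta^2)$. By Minkowski's inequality,

$$\sqrt{\Psi(h)}\le q\Big(\sqrt{V(\mu)}+\sqrt{\bar V(\mu)}\Big)+o(\Omega). \tag{13}$$

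Summing a geometric series and using $m^{1/4}\le\ell_m$, we further obtain

$$\delta^2\sum_i\frac{h_i}{\alpha_i}=O\Big(\frac{\delta^2m^{1/4}}{\alpha_m}\Big)=O\Big(\frac{\delta\bar\delta}{\alpha_m}\Big)=o(\Omega^2). \tag{14}$$

*The noise-free term.* Let $\tilde\Pi_i$ be the spectral projection of $B^*B$ for $[0,\alpha_i]$, and let $\Pi_i$ be that of $A^*A$ for $[0,q\alpha_i]$. The numbers $\pi_i:=b_i-b_{i+1}$, $i\ge i_0$, form a probability vector, and summation by parts gives

$$\Phi(h)=\sum_{i\ge i_0}\pi_i\|\tilde\Pi_ix\|^2 .$$

We compare the projections by the argument of Davis and Kahan [12]. Suppose that $\pi_i>0$ and $\Pi_i\ne I$. Let $\sigma$ be the least $s_j$ exceeding $q\alpha_i$, and let $G:=\tilde\Pi_i(I-\Pi_i)$. The identity

$$GA^*A=\tilde\Pi_i(A^*A-B^*B)(I-\Pi_i)+B^*B\,G$$

shows that $\sigma\|G\|\le\eta^2+\alpha_i\|G\|$. Hence $\|G\|\le q\eta^2/(\varepsilon\sigma)$. For small $\delta$ we have $\varphi^2(\sigma)\ge\varphi^2(\alpha_i)>q\mu$, so $\|G\|=O(\Omega^2)$ by (9). Therefore

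$$\sqrt{\Phi(h)}\le\Big(\sum_{i\ge i_0}\pi_i\|\Pi_ix\|^2\Big)^{1/2}+O(\Omega^2).$$

In the last sum the coefficient of $\langle x,u_j\rangle^2$ is either zero or $1-b_{l+1}$, where $l\ge i_0$ is the last index with $s_j\le q\alpha_l$. In the second case $s_j\le q^2\alpha_{l+1}$, and

$$1-b_{l+1}\le\frac{q\mu}{\varphi^2(\alpha_{l+1})}\le\frac{q\mu D^2(q^2)}{\varphi_j^2}.$$

Thus $\sqrt{\Phi(h)}\le D(q^2)\sqrt{q\mu}\,R+o(\Omega)$.

Together with (13) and (14), Theorem 2 now bounds the error by $q^{3/2}D(q^2)\Omega+o(\Omega)$. We let $\varepsilon\to0$. □

**4.4. Lower bounds for adaptive estimators.** An estimator which is accurate for very smooth solutions is accurate at $x=0$, and this limits its accuracy on $A_\varphi(R)$. The first inequality below is a stochastic version of the classical exchange of signal and noise. The second one rests on a change of measure in the manner of Lepskiĭ [15] and Brown and Low [5].

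**Theorem 4.** *Let $\varphi$ be any index function and $F:=A_\varphi(R)$. Under Assumption 2 every estimator $\hat x$ obeys*

$$\mathcal E(F,\hat x)+C_\varepsilon\,\mathcal E(0,\hat x)\ge(1-\varepsilon)\,\omega(\delta),\qquad0<\varepsilon<1, \tag{15}$$

$$\mathcal E(F,\hat x)+e^{T^2/4+cT/2}\,\mathcal E(0,\hat x)\ge P(g\le c)^{1/2}\,\omega_\infty(T\delta),\qquad T,c>0. \tag{16}$$

*Here $C_\varepsilon$ depends only on $\varepsilon$, and $g$ is standard normal. In particular, if $\mathcal E(0,\hat x_\delta)\le\omega\cdot(\delta/\omega)^{\theta-o(1)}$ for some $\theta\in(0,1]$, then*

$$\mathcal E(F,\hat x_\delta)\ge(1-o(1))\max\{\omega,\sqrt\theta\,\bar\omega\}. \tag{17}$$

*Proof.* Take $0\ne t\in\mathcal T\cap\mathcal W_\delta$ and independent standard normal variables $g_j$. Let

$$x_g:=\sqrt{1-\varepsilon}\,\sum_j\sqrt{t_j}\,g_ju_j .$$

The element $Ax_g$ is the data for the solution $x_g$ under the covariance $0\in\mathcal K$. It also has the law of the data for the solution $0$ under a diagonal covariance from $\mathcal K$.

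Put $a_j:=t_j/(R^2\varphi_j^2)$ and $c_j:=t_j/\sum_lt_l$. Call $j$ heavy if $\max\{a_j,c_j\}>\varepsilon^2/32$, and light otherwise. There are at most $64/\varepsilon^2$ heavy indices. Let $\Xi$ be the event that $|g_j^2-1|\le\varepsilon/2$ for all heavy $j$, and that

$$\Big|\sum_{j\text{ light}}a_j(g_j^2-1)\Big|\le\frac\varepsilon2,\qquad\Big|\sum_{j\text{ light}}c_j(g_j^2-1)\Big|\le\frac\varepsilon2 .$$

By Chebyshev's inequality each of the last two conditions fails with probability at most $1/4$. By independence,

$$P(\Xi)\ge\tfrac12P(|g^2-1|\le\varepsilon/2)^{64/\varepsilon^2}=:C_\varepsilon^{-2}.$$

On $\Xi$ we have $x_g\in F$ and $\|x_g\|^2\ge(1-\varepsilon)^2\sum_jt_j$. Taking $L_2$-norms conditionally on $\Xi$ in

$$\|x_g\|\le\|x_g-\hat x(Ax_g)\|+\|\hat x(Ax_g)\|$$

proves (15).

Next, let $x\in F$ with $\|Ax\|\le T\delta$. The noise $\xi:=gAx/(T\delta)$ has covariance in $\mathcal K_\infty\subset\mathcal K$. Put $f(y):=\hat x(yAx/T)$ for real $y$. The estimate equals $f(g)$ at the solution $0$, and $f(T+g)$ at the solution $x$. Moreover

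$$\mathbf E\|f(T+g)\|^21_{\{g\le c\}}=\mathbf E\|f(g)\|^2e^{Tg-T^2/2}1_{\{g\le T+c\}}\le e^{T^2/2+cT}\mathcal E^2(0,\hat x).$$

The triangle inequality in $L_2$ on the event $\{g\le c\}$ gives (16).

Under the last hypothesis $\mathcal E(0,\hat x_\delta)=o(\omega)$, so (15) yields $\mathcal E(F,\hat x_\delta)\ge(1-o(1))\omega$. In (16) fix $c$ and take $T:=(1-\varepsilon)\sqrt\theta\,\bar\delta/\delta$. Then $e^{T^2/4+cT/2}=(\omega/\delta)^{(1-\varepsilon)^2\theta+o(1)}$. The second term in (16) is therefore $o(\omega)$, and hence negligible compared with the first. Also $\omega_\infty(T\delta)\ge(1-\varepsilon)\sqrt\theta\,\bar\omega$. Letting $c\to\infty$ and $\varepsilon\to0$ completes the proof of (17). □

**4.5. The error for known smoothness and covariance.** We now add the decay condition from [17].

**Assumption 4.** *There is $r>0$ with $s_j\asymp j^{-2r}$.*

Let $n_*=n_*(\delta)$ be the largest $n$ with $\delta^2\tau(n)/s_n\le R^2\varphi_n^2$. Clearly $n_*\to\infty$. We shall use the sequences

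$$w^N_j:=\frac{\delta^2\tau(N)}{Ns_j}1_{\{j\le N\}},\quad\text{for which}\quad w^N\in\mathcal W_\delta,\quad\sum_jw_j^N\asymp\delta^2\tau(N)N^{2r}. \tag{18}$$

**Lemma 2.** *Under Assumptions 3 and 4 the following holds.*

1. *$\omega^2\asymp\varphi_{n_*}^2\asymp\delta^2\tau(n_*)n_*^{2r}$, and $\bar\delta^2/\delta^2\asymp\ln n_*\asymp\ln(1/\delta)$.*
2. *Let $\omega$ and $\omega'$ correspond to the index functions $t^a$ and $t^{a'}$, $0<a<a'$, with arbitrary radii. Then $\omega'\le\omega\cdot(\delta/\omega)^\theta$ for some $\theta\in(0,1]$ and all small $\delta$.*

*Proof.* Both sides of the inequality defining $n_*$ change by bounded factors from $n$ to $n+1$, so they are comparable at $n_*$. The upper bound for $\omega$ follows from (6). The lower bound follows from (18), because $w^{n_*}\in\mathcal T$. As $1\le\tau(n)\le n$, we get $\ln(\omega/\delta)\asymp\ln n_*$. The bounds $ct^k\le\varphi(t)\le\varphi(1)$ give $\ln n_*\asymp\ln(1/\delta)$.

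For the second assertion, apply (6) to $\omega'$ with $n=\lceil n_*^c\rceil$, where $a/a'<c<1$ and $n_*$ belongs to $t^a$. This gives

$$(\omega'/\omega)^2=O\big(n_*^{-4r(ca'-a)}+n_*^{-2r(1-c)}\big),$$

and the claim follows from $\ln(\omega/\delta)\asymp\ln n_*$. □

For $\mathcal K_p$ the first assertion says that $\omega$ has the order $\varphi(\Theta_p^{-1}(\delta/R))$ from [17], where $\Theta_p(t):=t^{1/2+1/(4rp)}\varphi(t)$. The next result extends Pinsker's theorem [18] to classes of covariances. The filter and the use of Gaussian priors are his.

**Theorem 5.** *Under Assumption 2 we have $e(A_\varphi(R),\mathcal K,\delta)\le\nu(\delta)$. If in addition Assumptions 3 and 4 hold and $\tau(n)\to\infty$, then $e(A_\varphi(R),\mathcal K,\delta)\sim\nu(\delta)$.*

*Proof.* Given $K\in\mathcal K$, let $w_j:=\delta^2\langle Kv_j,v_j\rangle/s_j$. If all $w_j$ vanish, then $x$ can be recovered exactly. Otherwise choose $c>0$ such that $t_j:=w_j(\varphi_j/c-1)_+$ obeys $\sum_jt_j/\varphi_j^2=R^2$. With $\lambda_j:=(1-c/\varphi_j)_+$, the estimator $\sum_j\lambda_js_j^{-1/2}\langle y_\delta,v_j\rangle u_j$ has squared error at most

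$$c^2R^2+\sum_j\lambda_j^2w_j=\sum_j\lambda_jw_j=\sum_jH(t_j,w_j)\le\nu^2 .$$

For the lower bound fix $\varepsilon\in(0,1)$, let $q:=1+\varepsilon$, and take any $t\in\mathcal T$ and $w\in\mathcal W_\delta$. We first modify this pair so that no single coordinate dominates. By Lemma 2 and (18) there is an integer $k\ge1$, independent of $\delta$ and $t$, such that for $N:=kn_*$

$$\sum_{j>N}t_j\le R^2\varphi_{n_*}^2\le\varepsilon^2\sum_jw_j^N .$$

Write $\sum_{j>N}t_j=c\sum_jw_j^N$, so that $c\le\varepsilon^2$. For $j\le N$ let

$$t_j':=\frac{\min\{t_j,w_j/\varepsilon\}+cw_j^N}{q},\qquad w_j':=\frac{w_j+cw_j^N/\varepsilon}{q},$$

and let both vanish for $j>N$. Then $w'\in\mathcal W_\delta$ by convexity. Also $\sum_jt_j'/\varphi_j^2\le R^2/q$, because mass has only been removed or moved to smaller indices. The function $H$ is concave and homogeneous, hence superadditive. Therefore

$$b:=\sum_jH(t_j',w_j')\ge q^{-2}\Big(\sum_{j\le N}H(t_j,w_j)+\sum_{j>N}t_j\Big)\ge q^{-2}\sum_jH(t_j,w_j).$$

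Finally, by Assumption 3 and Lemma 2, uniformly in $t$ and $w$,

$$\max_j\frac{t_j'}{\varphi_j^2}\le\frac{2\delta^2}{\varepsilon s_N\varphi_N^2}=O\Big(\frac1{\tau(n_*)}\Big)\to0 .$$

By Chebyshev's inequality, the Gaussian element $x_g:=\sum_j\sqrt{t_j'}\,g_ju_j$ thus belongs to $A_\varphi(R)$ with probability $1-o(1)$.

Take $x_g$ as a prior, and let the noise have the diagonal covariance with entries $s_jw_j'/\delta^2$. The element $d:=x_g-\mathbf E(x_g\mid y_\delta)$ is centered Gaussian and independent of $y_\delta$. It obeys $\mathbf E\|d\|^2=b$ and $\mathbf E\|d\|^4\le3b^2$. Anderson's inequality [1] states that a centered Gaussian vector is at least as likely to lie in a centered ball as in any translate of it. Hence, for every $\hat x$,

$$\mathbf E\min\{\|x_g-\hat x\|^2,b/\varepsilon\}\ge\mathbf E\min\{\|d\|^2,b/\varepsilon\}\ge(1-\varepsilon)b,$$

where we used $\min\{y,a\}\ge y-y^2/(4a)$. The event $x_g\notin A_\varphi(R)$ contributes $o(b)$ to the left side. So the squared minimax error is at least $(1-\varepsilon-o(1))q^{-2}\nu^2$, and we let $\varepsilon\to0$. □

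## 5. OPTIMALITY OF THE ADAPTIVE PROCEDURE

We can now state the main result.

**Theorem 6.** *Let Assumptions 1–3 hold and let $F:=A_\varphi(R)$.*

1. *We have $\mathcal E(0,\bar x_\delta)\le C_0\delta$. Every family $\hat x_\delta$ with $\mathcal E(0,\hat x_\delta)=O(\delta)$ obeys*
$$\mathcal E(F,\bar x_\delta)\le(2+o(1))\,\mathcal E(F,\hat x_\delta).$$

*Suppose that Assumption 4 holds as well.*

2. *If $\tau(n)/\ln n\to\infty$, in particular for $\mathcal K_p$ with $p<\infty$, then $\mathcal E(F,\bar x_\delta)\sim\omega(\delta)$ and $e(F,\mathcal K,\delta)\sim\nu(\delta)$. Consequently*
$$\mathcal E(F,\bar x_\delta)\le(\sqrt2+o(1))\,e(F,\mathcal K,\delta).$$
3. *If $\tau(n)/\ln n\to0$, in particular for $\mathcal K_\infty$, then*
$$\mathcal E(F,\bar x_\delta)\sim\omega_\infty\Big(2\delta\sqrt{\ln(\omega(\delta)/\delta)}\Big).$$
4. *In the cases (2) and (3), every family with $\mathcal E(0,\hat x_\delta)\le\delta^{1-o(1)}$ obeys*
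$$\mathcal E(F,\hat x_\delta)\ge(1-o(1))\,\mathcal E(F,\bar x_\delta).$$
*In case (2) it suffices that $\mathcal E(0,\hat x_\delta)=o(\omega)$.*
5. *If $\liminf\tau(n)/\ln n>0$, then $\bar x_\delta$ is order optimal on $F$. If $\liminf\tau(n)/\ln n=0$, then no family is order optimal on two source sets given by monomials of different degrees.*

*Proof.* The bound at zero is Theorem 2 with $h=0$. Theorem 3, Lemma 1 and (17) with $\theta=1$ give the rest of (1), and also

$$(1-o(1))\max\{\omega,\bar\omega\}\le\mathcal E(F,\bar x_\delta)\le(1+o(1))\,\Omega. \tag{19}$$

We now estimate $\Omega$ under Assumption 4. Fix $q>1$. For $\mu>0$ let $N$ be the number of indices $j$ with $\varphi_j^2>q\mu$. Then $f_\mu(s_j)\ge1-1/q$ for $j\le N$, while $f_{q\mu}(s_j)=0$ for $j>N$. Below, implied constants may depend on $q$.

First let $\mu$ be the minimizer for $\omega^2$ in Lemma 1. By (18) we have $\delta^2\tau(N)N^{2r}=O(V(\mu))=O(\omega^2)$. Lemma 2 shows that $N=O(n_*)$, and therefore

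$$\bar V(q\mu)\le\bar\delta^2/s_N=O\big(\omega^2\ln n_*/\tau(n_*)\big).$$

Inserting $q\mu$ in (8) gives

$$\Omega\le\omega\Big(\sqrt q+O\big(\sqrt{\ln n_*/\tau(n_*)}\big)\Big). \tag{20}$$

In case (2) this yields $\Omega\sim\omega$. Assertion (2) then follows from (19), Theorem 5 and (5). In the same way (20) proves the first half of assertion (5).

Next let $\mu$ be the minimizer for $\bar\omega^2$. Then $\mu\to0$, so $N\to\infty$, and $\bar\delta^2/s_N=O(\bar V(\mu))=O(\bar\omega^2)$. In particular $\ln N=O(\ln(1/\delta))=O(\bar\delta^2/\delta^2)$. Hence

$$V(q\mu)\le\delta^2\tau(N)/s_N=O\big(\bar\omega^2\,\tau(N)/\ln N\big).$$

In case (3) this yields $\Omega\sim\bar\omega$, and (19) proves assertion (3).

By Lemma 2, the condition $\mathcal E(0,\hat x_\delta)\le\delta^{1-o(1)}$ allows us to apply (17) with $\theta=1$. This proves assertion (4); its last sentence follows from (15).

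It remains to prove the second half of assertion (5). Let $F$ belong to $t^a$, and suppose that $\hat x_\delta$ is order optimal for $t^{a'}$, $a'>a$. By Theorem 5 and inequality (5) we have $\mathcal E(0,\hat x_\delta)=O(\omega')$. Lemma 2 and (17) then give $\mathcal E(F,\hat x_\delta)\ge(\sqrt\theta-o(1))\bar\omega$ for some $\theta>0$.

Choose $n_k\to\infty$ with $\tau(n_k)/\ln n_k\to0$, and define $\delta_k$ by $\delta_k^2\tau(n_k)/s_{n_k}=R^2\varphi_{n_k}^2$. At $\delta=\delta_k$ we have $n_*\ge n_k$, and $\omega^2\le2R^2\varphi_{n_k}^2$ by (6). For fixed $\varepsilon\in(0,1)$ we use the lower bound in (6) at level $\bar\delta$ and index $\lceil\varepsilon n_k\rceil$. For large $k$ it gives

$$\bar\omega^2\ge c\,\omega^2\min\Big\{\varepsilon^{-4ra},\ \varepsilon^{2r}\frac{\ln n_k}{\tau(n_k)}\Big\},$$

with $c>0$ independent of $\varepsilon$. Thus $\bar\omega/\omega\to\infty$ along $\delta_k$. Since $e(F,\mathcal K,\delta)\le\omega$, the family is not order optimal on $F$. □

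*Remark 3.* Under Assumption 4, the condition $\mathcal E(0,\hat x_\delta)\le\delta^{1-o(1)}$ holds for every family which is order optimal up to powers of $\ln(1/\delta)$ for all monomials. This follows from (6), because zero belongs to every source set.

The constant in assertion (2) cannot be improved, even if only the operator monotone index functions $\sqrt t$ and $t$ are admitted.

**Proposition 1.** *Let Assumption 2 hold, let $r>0$, and let $c<\sqrt2$. There is an operator obeying Assumption 4 such that every family which is order optimal on $A_t(1)$ satisfies*

$$\limsup_{\delta\to0}\frac{\mathcal E(A_{\sqrt t}(1),\hat x_\delta)}{e(A_{\sqrt t}(1),\mathcal K,\delta)}>c .$$

*Proof.* For an integer $\Lambda\ge2$ let $s_1:=1$, and let $s_j:=\Lambda^{-2rk}$ for $\Lambda^{k-1}<j\le\Lambda^k$, $k\ge1$. The moduli below refer to $A_{\sqrt t}(1)$. By Lemma 2, Theorem 5 and (15), the ratio is at least $(1-o(1))\,\omega/\nu$.

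Put $\sigma:=\Lambda^{-2rk}$ and $d:=\Lambda^k-\Lambda^{k-1}$, and take $\delta^2:=\sigma^2/\tau(d)$. The sequence which equals $\sigma/d$ on the $k$-th group of indices, and vanishes elsewhere, is in $\mathcal T\cap\mathcal W_\delta$. Hence $\omega^2\ge\sigma$.

To bound $\nu$ we use $H\le w$ before this group, $H\le(t+w)/4$ on it, and $H\le t$ after it. This gives $\nu^2\le\sigma(\frac12+2\Lambda^{-2r})$. It remains to choose $\Lambda$ large and to let $k\to\infty$. □

**Example 1.** Let $s_j=j^{-2r}$, $\varphi(t)=t^{\beta/(2r)}$ with $\beta>0$, and $\mathcal K=\mathcal K_p$.

Suppose first that $p<\infty$, and put $\gamma:=2r+1/p$. For finitely supported $c\ge0$,

$$\max_{\kappa\in\mathcal D}\sum_jc_j\kappa_j=\int_0^\infty\#\{j:c_j>y\}^{1/p}\,dy .$$

The maximum is attained by giving the $k$-th largest $c_j$ the weight $k^{1/p}-(k-1)^{1/p}$. It follows that $V(N^{-2\beta})\sim\delta^2N^\gamma\mathcal I$ as $N\to\infty$, where

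$$\mathcal I:=\int_0^\infty\big|\{u\in(0,1):\ u^{2r}(1-u^{2\beta})>y\}\big|^{1/p}\,dy .$$

Minimizing over $N$ in Lemma 1, we obtain

$$\mathcal E^2(A_\varphi(R),\bar x_\delta)\sim\Big(1+\frac{2\beta}\gamma\Big)R^2\Big(\frac{\gamma\,\mathcal I\,\delta^2}{2\beta R^2}\Big)^{2\beta/(2\beta+\gamma)} .$$

Now use $H(t,w)\le(1-\lambda)^2t+\lambda^2w$ with $\lambda_j=(1-(j/N)^\beta)_+$. This shows that $\nu^2$ is asymptotically at most the same expression with $(1-u^\beta)^2$ in place of $1-u^{2\beta}$, which is strictly smaller. So the minimax constant is not attained adaptively, in contrast to the case of known variances [6, 11].

For $p=\infty$, Hölder's inequality and (6) give $\omega_\infty(\delta)\sim R^{r/(r+\beta)}\delta^{\beta/(r+\beta)}$. Hence

$$\mathcal E(A_\varphi(R),\bar x_\delta)\sim R^{\frac r{r+\beta}}\Big(\frac{4r}{r+\beta}\,\delta^2\ln\frac1\delta\Big)^{\frac\beta{2(r+\beta)}} .$$

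In the operator monotone range $\beta\le2r$ the power of the logarithm is at most $1/3$, compared with $1/2$ in [17].

*Remark 4.* If $\tau(n)/\ln n$ tends neither to zero nor to infinity, or if Assumption 4 fails, then assertion (1) of Theorem 6 determines the best adaptive error only up to a factor $2$. We have not found the exact constant in these cases.

## APPENDIX: THE DETERMINISTIC ORACLE PRINCIPLE

We first record two consequences of the minimality of $\bar\lambda$. They use only that $\Psi$ is monotone, subadditive and positively homogeneous.

**Lemma 3.** *For every $h\in[0,1]^M$,*

$$\Psi(\bar\lambda)\le\sum_i\bar\lambda_i(1-\bar\lambda_i)\|z_i\|^2,\qquad\sum_ih_i(1-\bar\lambda_i)\|z_i\|^2\le\Psi(h).$$

*Proof.* Replacing $\bar\lambda$ by $(1-\varepsilon)\bar\lambda$ changes the objective in (3) by

$$2\varepsilon\Big(\sum_i\bar\lambda_i(1-\bar\lambda_i)\|z_i\|^2-\Psi(\bar\lambda)\Big)+O(\varepsilon^2).$$

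Next let $h_i':=h_i1_{\{\bar\lambda_i<1\}}$. For small $\varepsilon>0$ the vector $\bar\lambda+\varepsilon h'$ is feasible, and passing to it changes the objective by at most

$$2\varepsilon\Big(\Psi(h)-\sum_ih_i(1-\bar\lambda_i)\|z_i\|^2\Big)+O(\varepsilon^2).$$

Both changes are nonnegative, and we let $\varepsilon\downarrow0$. □

*Proof of Theorem 1.* We write $\bar\lambda_iz_i-P_ix=\bar\lambda_i\zeta_i+(1-\bar\lambda_i)(-P_ix)$. The formula for the norm of a convex combination gives

$$\|\bar\lambda_iz_i-P_ix\|^2=\bar\lambda_i\|\zeta_i\|^2+(1-\bar\lambda_i)\|P_ix\|^2-\bar\lambda_i(1-\bar\lambda_i)\|z_i\|^2 .$$

We sum over $i$, add $\|x\|^2-\sum_i\|P_ix\|^2$, and apply the first inequality of Lemma 3. Since $-\bar\lambda_i\le-h_i+h_i(1-\bar\lambda_i)$, this yields

$$\|\bar x-x\|^2\le\Phi(\bar\lambda)+Z\le\Phi(h)+\sum_ih_i(1-\bar\lambda_i)\|P_ix\|^2+Z .$$

Projecting $z_i$ onto the direction of $P_ix$ shows that $\|P_ix\|\le\|z_i\|+|\chi_i|$. By Minkowski's inequality and the second inequality of Lemma 3,

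$$\Big(\sum_ih_i(1-\bar\lambda_i)\|P_ix\|^2\Big)^{1/2}\le\Psi(h)^{1/2}+\Big(\sum_ih_i\chi_i^2\Big)^{1/2}.$$

The triangle inequality in $\mathbb R^3$ completes the proof. □
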